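# A Covariance Threshold for Bayesian Tensor Completion with Delocalized Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior covariances on the PARAFAC factors were introduced in tensor completion for smoothing and extrapolation. This paper shows that they also affect how many entries an efficient algorithm needs. Consider an $n\times n\times n$ tensor of fixed rank with zero-mean Gaussian factors, whose covariances have unit diagonal, spectral norm $n^{o(1)}$, and off-diagonal entries of size at most $n^{-1/2+o(1)}$. Let $\kappa$ be the largest eigenvalue of the entrywise square of a covariance. If one known covariance has $\kappa$ above $3/2$ by a fixed margin, a polynomial-time algorithm attains vanishing error from $n^{1+o(1)}$ random entries, under sub-Gaussian noise of any level $n^{o(1)}$. If all three are below $3/2$ by a fixed margin, and the fourth powers of their off-diagonal entries have bounded sum, no low-degree statistic strongly separates the data from a null model with $n^{3/2-\epsilon}$ entries. This is evidence of hardness rather than a proof, and a third result limits its scope: at noise level $o(\log n)$, an algebraic method needs only $n^{1+o(1)}$ entries for every $\kappa$.

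## I. Introduction

Filling in the missing entries of a multiway array is a recurring task in imaging, genomics and recommendation, and low rank is what makes it possible. An $n\times n\times n$ tensor of fixed PARAFAC rank has $O(n)$ parameters, and a nearly linear number of random entries suffices when computation is unlimited [2], [3]. The standard polynomial-time guarantees for noisy data require about $n^{3/2}$ entries [4]–[7]. The gap is attributed to the difficulty of noisy parity equations [4], [7].

Bazerque, Mateos and Giannakis [1] supplemented low rank with zero-mean Gaussian priors on the factors, whose covariances encode similarities among slices. The goal of this paper is to determine when such a prior removes the gap. Side information has been exploited before in the form of weight vectors aligned with the factors, which yield nearly linear sample size [8], and in the form of subspaces [9]. A well-conditioned covariance supplies neither, since every fixed direction is nearly orthogonal to the factors and every subspace of dimension $o(n)$ misses almost all of their energy.

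The contribution is three-fold, and concerns fixed rank and covariances of spectral norm $n^{o(1)}$. First, one *delocalized* covariance, meaning one with uniformly small correlations, brings the polynomial-time sample size down to $n^{1+o(1)}$ once its entrywise square has top eigenvalue above $3/2$. Second, a low-degree lower bound of $n^{3/2-\epsilon}$ holds when all three covariances are delocalized, satisfy a fourth-moment condition, and lie below that same constant. Both results apply to deterministic covariances. Third, under light-tailed noise of level $o(\log n)$, which includes Gaussian noise of constant variance, elimination modulo two attains $n^{1+o(1)}$ even for white priors. The low-degree bound therefore indicates hardness only under stronger noise.

The mechanism is that few entries reveal the magnitudes of the factors, and finding their signs from the prior is a phase retrieval problem. The weak recovery threshold of phase retrieval was established for Gaussian designs in [10]. It was derived for rotationally invariant designs by statistical physics methods in [11], where the constant $3/2$ appears. Universality for delocalized semirandom matrices, over a fixed number of iterations, is studied in [12], [13]. The analysis here handles a growing number of iterations, needs no informative initialization, and tolerates adversarial errors in the magnitudes. Contracting a tensor against an aligned vector follows [8], and elimination was used for noiseless rank-one tensors in [14], [15].

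The rest of the paper is organized as follows. Section II introduces the model, and Section III states the threshold. Section IV develops the algorithm, Section V treats light noise, and Section VI gives examples. Section VII concludes, and the technical proofs are in the Appendix.

Vectors and matrices are bold, and tensors are underlined. The symbols $\circ$ and $\circledast$ denote outer and Hadamard products, and $\mathbf a^2:=\mathbf a\circledast\mathbf a$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The letter $C$ denotes absolute constants that may change between occurrences. Statements hold for $n$ large enough, and "w.h.p." means with probability tending to one.

## II. Preliminaries

### A. Bayesian PARAFAC model

Fix the rank $R$ and a parameter $L$ with $\log n\le L=n^{o(1)}$. As in [1], let
$$\underline{\mathbf X}=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r ,$$
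where the vectors are independent, zero-mean and Gaussian, with respective covariances $\mathbf R_A,\mathbf R_B,\mathbf R_C$. One observes
$$z_t=\underline{\mathbf X}(i_t,j_t,k_t)+e_t,\qquad t=1,\dots,m,\tag{1}$$
at independent uniform locations. The noise is i.i.d. and independent of everything else. It has mean zero, variance $\sigma^2$, and
$$\Pr(|e_t|>x)\le 2e^{-x^2/(2\nu^2)},\qquad \nu\le L .$$
The number $\nu$ is the *noise level*, and Gaussian noise has $\nu=\sigma$. Algorithms know $R,L,\sigma,\nu$, and use real arithmetic and exact eigendecompositions. Accuracy is measured by
$$\mathrm{MSE}:=n^{-3}\|\underline{\hat{\mathbf X}}-\underline{\mathbf X}\|_F^2 .$$

Two conditions on a covariance $\mathbf R$ will be used.

- **(A1)** $\mathbf R$ has unit diagonal and $\|\mathbf R\|\le L$.
- **(A2)** $|R_{ij}|\le L/\sqrt n$ for all $i\ne j$.

All three covariances satisfy (A1) throughout. The zero estimate then has $\mathrm{MSE}=R+o(1)$ w.h.p. Condition (A2) is delocalization.

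### B. Low-degree tests

Given the locations, write the noiseless part of $z_t$ as $\sum_r\xi_{tr}|a_{i_tr}b_{j_tr}c_{k_tr}|$. Under the law $\mathbb P$ of (1), $\xi_{tr}$ is the sign of the corresponding product. Under the null law $\mathbb Q$, the covariances are identities and the $\xi_{tr}$ are independent uniform signs.

A statistic has *coordinate degree* at most $D$ if it is a sum of functions in $L^2(\mathbb Q)$, each depending on at most $D$ of the values $z_t$. It may depend arbitrarily on the locations and covariances. This class contains all polynomials of degree $D$. A statistic $f$ *strongly separates* the two laws if its standard deviation under each is $o(|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|)$. Failure of strong separation for $D\gg\log n$ is a standard form of evidence for computational hardness [16], [17].

## III. A threshold on the prior covariance

Define
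$$\kappa(\mathbf R):=\lambda_{\max}(\mathbf R\circledast\mathbf R).$$
If all rows of $\mathbf R$ have the same norm, $\kappa-1$ is the sum of the squared correlations of one slice with all the others.

**Proposition 1.** *Suppose that $\mathbf R_A$ satisfies (A2) and $\liminf\kappa(\mathbf R_A)>3/2$. There is an absolute constant $C$ such that, for $nL^C\le m\le n^{3/2}$, Algorithm 1 runs in polynomial time for fixed $R$ and w.h.p. attains*
$$\mathrm{MSE}\le L^C\,\frac nm .$$
*It uses neither $\mathbf R_B$ nor $\mathbf R_C$, and $\mathbf R_A$ may be replaced by any symmetric estimate with spectral error at most $L^{-C}$.*

For polylogarithmic $L$, the sample size is thus $n\operatorname{polylog}n$. The next result shows that the constant $3/2$ is not an artifact of the algorithm.

**Proposition 2.** *Suppose that each of the three covariances satisfies (A2), $\limsup\kappa<3/2$, and $\sum_{i\ne j}R_{ij}^4=O(1)$. There are an absolute constant $c>0$ and a constant $B$ independent of $n$ with the following property. If $1\le D\le n^c$ and $mD^2=o(n^{3/2})$, then w.h.p. over the locations, every $f$ of coordinate degree at most $D$ satisfies*
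$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le B\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

Testing is no harder than completion, which gives the following consequence.

**Corollary 1.** *Fix $\epsilon,\gamma>0$, let $n\le m\le n^{3/2-\epsilon}$, and take covariances as in Proposition 2. Suppose that a polynomial-time estimator w.h.p. attains $\|\underline{\hat{\mathbf X}}-\underline{\mathbf X}\|_F^2\le(1-\gamma)\|\underline{\mathbf X}\|_F^2$ from $m$ observations. Then a polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error from $2m$ observations, although no statistic of coordinate degree $n^{\min(c,\epsilon/3)}$ strongly separates them.*

**Remark 1.** Without delocalization, $\kappa$ is not the right criterion. Let all three covariances be block diagonal with $2\times2$ blocks of ones. Then $\kappa=2$, but the problem is equivalent to the white-prior problem in dimension $n/2$, to which Proposition 2 applies.

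## IV. Completion from a nearly linear number of entries

Assume $n\le m\le n^{3/2}$, and split the observations into six batches of size $\lfloor m/6\rfloor$. Each stage produces a polynomial-size list of candidates, and the last batch selects among them.

### A. Magnitude estimation

Squared entries can be averaged over a mode without cancelling. Estimating magnitudes is therefore a matrix problem.

**Lemma 1.** *From two batches one can compute, in polynomial time, a list that w.h.p. contains for each $r$ a vector $\mathbf y$ with $\|\mathbf y-\mathbf a_r^2\|_\infty\le L^C\sqrt{n/m}$. The same holds in the other two modes.*

### B. Sign retrieval from the prior

For $\mathbf a\sim\mathcal N(\mathbf 0,\mathbf R)$, set
$$\mathbf J:=\mathbf R-\mathbf I,\qquad \mathbf K:=\mathbf J\circledast\mathbf J,\qquad \mathbf H:=\operatorname{diag}(\mathbf a^2-\mathbf 1),\qquad d:=\lceil\log^2n\rceil .$$
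Since $\mathbf K$ is entrywise nonnegative, $\|\mathbf K\|=\kappa-1$.

To see where the threshold comes from, suppose that all rows of $\mathbf K$ sum to $\rho$. Heuristically, multiplication by $\mathbf{JH}$ scales the component of a vector along $\mathbf a$ by $2\rho$, and scales an unrelated vector by $\sqrt{2\rho}$. The signal prevails when $\rho>1/2$. The rigorous statement is as follows.

**Lemma 2.** *Let $\mathbf R$ satisfy (A1), (A2) and $\liminf\kappa(\mathbf R)>3/2$. There is an absolute constant $C_1$ such that the following holds w.h.p. For all diagonal $\hat{\mathbf H}$ and symmetric $\hat{\mathbf J}$ within spectral distance $L^{-C_1}$ of $\mathbf H$ and $\mathbf J$, every orthonormal eigenbasis of $(\hat{\mathbf J}\hat{\mathbf H})^d\hat{\mathbf J}$ contains a vector $\mathbf v$ with $|\mathbf v^T\mathbf a|\ge L^{-C_1}\sqrt n$.*

### C. Reduction to matrix estimation

Contracting one mode against an aligned vector leaves a low-rank matrix with an appreciable signal.

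**Lemma 3.** *Let $0<\gamma\le1$. Suppose that a polynomial-size list in $[-1,1]^n$, computed from the first three batches, w.h.p. contains for each $r$ a vector $\mathbf w$ with $|\mathbf w^T\mathbf a_r|\ge\gamma n$. Then the remaining batches yield, in polynomial time, an estimate with $\mathrm{MSE}\le L^Cn/(\gamma^2m)$ w.h.p.*

**Algorithm 1: Completion by sign retrieval**

1. Compute the list of Lemma 1. Let $\hat{\mathbf J}$ be the supplied covariance minus $\mathbf I$.
2. For each listed $\mathbf y$, set $\hat{\mathbf H}=\operatorname{diag}(\mathbf y-\mathbf 1)$ and diagonalize $(\hat{\mathbf J}\hat{\mathbf H})^d\hat{\mathbf J}$.
3. For each basis eigenvector $\mathbf v$, form $\mathbf w=\sqrt n\,\mathbf v/(2L^{C_1+1})$ and set to zero its entries of magnitude above one.
4. Apply Lemma 3 to the resulting list.

*Proof of Proposition 1.* For $m\ge nL^C$, Lemma 1 provides the accuracy required by Lemma 2, which then supplies an eigenvector $\mathbf v$ for each $r$. The coordinates discarded in step 3 have $|v_i|>2L^{C_1+1}/\sqrt n$. Since $\|\mathbf a_r\|_\infty\le L$ w.h.p., they contribute at most $\frac12L^{-C_1}\sqrt n$ to $|\mathbf v^T\mathbf a_r|$. Hence Lemma 3 applies with $\gamma=\frac14L^{-2C_1-1}$. ∎

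## V. Completion under light noise

Gaussian factors have a fraction $n^{-o(1)}$ of unusually large coordinates. Where three of them meet, light noise cannot change the sign of the entry. These entries give exact parity equations.

**Proposition 3.** *Assume only (A1), and let $\nu=o(\log n)$. There are a sequence $L'=n^{o(1)}$ and an algorithm, polynomial-time for fixed $R$, that w.h.p. attains $\mathrm{MSE}\le L'n/m$ whenever $nL'\le m\le n^{3/2}$.*

**Remark 2.** Proposition 2 holds at every noise level. Together with Proposition 3, it shows that the low-degree prediction is false for white Gaussian factors with constant-variance Gaussian noise. The elimination argument breaks down for Gaussian noise with $\sigma\ge\log^2n$. It also breaks down for constant-variance Gaussian noise in which a fraction $\log^{-4}n$ of the values have standard deviation $\log^2n$. Proposition 1 covers both cases, and it is in such cases that Proposition 2 serves as evidence of hardness.

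## VI. Examples

### A. An explicit stationary prior

Let $n\equiv1\pmod4$ be prime, let $\chi$ be the Legendre symbol, and set
$$\mathbf R=\mathbf I+\frac{\tau}{\sqrt n}\,[\chi(i-j)]_{i,j},\qquad 0\le\tau<1 .$$
The eigenvalues are $1$ and $1\pm\tau$, and $\kappa\to1+\tau^2$. Conditions (A1), (A2) and the fourth-moment condition hold with $L=\log n$, so the threshold is $\tau=1/\sqrt2$. With this prior in every mode, $\tau=0.71$ falls under Proposition 1 and $\tau=0.70$ under Proposition 2. Both covariances have condition number below six.

### B. Attribute kernels

Give each slice $p$ independent uniform sign attributes, collected in $\mathbf F\in\{\pm1\}^{n\times p}$, with $p/n\to\beta\in(0,\infty)$. Let $\mathbf R=(1-\tau)\mathbf I+\tau\mathbf F\mathbf F^T/p$ for $0\le\tau\le1$. Standard concentration bounds give the same three conditions w.h.p., and $\kappa\to1+\tau^2/\beta$. The threshold is $\beta=2\tau^2$. Attributes can therefore bring the sample size to nearly linear even when they outnumber the slices.

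## VII. Concluding summary

For fixed rank and delocalized Gaussian priors, the top eigenvalue of $\mathbf R\circledast\mathbf R$ separates two regimes. Above $3/2$ in one mode, nearly linear sampling suffices in polynomial time. Below $3/2$ in all modes, and under a fourth-moment condition, low-degree tests need about $n^{3/2}$ entries. Light noise admits an algebraic way around that bound. The critical case, localized covariances under strong noise, and growing rank remain open.

## Appendix

### I. Proofs of Lemmas 1 and 3

Write $x\lesssim y$ for $x\le L^Cy$, and set $\delta:=\sqrt{n/m}\in[n^{-1/4},1]$.

For a square-integrable function $f$ of a standard Gaussian vector in $\mathbb R^R$,
$$\operatorname{Var}\Big(\sum_if(a_{i1},\dots,a_{iR})\Big)\le nL\operatorname{Var}f.\tag{2}$$
Indeed, the Hermite component of degree $p\ge1$ contributes its variance times $\sum_{i,j}R_{ij}^p$. This sum is at most $nL$, because Hadamard multiplication by a correlation matrix does not increase the spectral norm.

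W.h.p. all factor entries are at most $L$ in magnitude. By (2), w.h.p. the average over $i$ of every monomial of degree at most four in $a_{i1},\dots,a_{iR}$ is within $L/\sqrt n$ of its mean, and likewise in the other modes. Condition on such factors. Setting noise values of magnitude above $L^2$ to zero w.h.p. changes no observation. It alters the first two noise moments by $n^{-\omega(1)}$, which is absorbed below. Thus one may assume $|z_t|\lesssim1$.

Let $\psi_t$ be a fixed function of observation $t$ with $|\psi_t|\lesssim1$. On a batch of size $m'$, form
$$\mathbf Y=\frac{n^2}{m'}\sum_t\psi_t\mathbf e_{i_t}\mathbf e_{j_t}^T,\qquad \mathbf y=\frac n{m'}\sum_t\psi_t\mathbf e_{i_t},$$
where $\mathbf e_i$ are the standard basis vectors. Matrix Bernstein [18] states that a sum of independent centered $n\times n$ matrices, with norms at most $M$ and variance parameter $V$, has norm above $x$ with probability at most $2n\exp(-x^2/(2V+2Mx/3))$. For $\mathbf Y$ one has $M\lesssim n\delta^2$ and $V\lesssim n^2\delta^2$. Together with the scalar inequality, this gives
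$$\|\mathbf Y-\mathbb E\mathbf Y\|\lesssim n\delta,\qquad\|\mathbf y-\mathbb E\mathbf y\|_\infty\lesssim\delta\tag{3}$$
with probability $1-n^{-\omega(1)}$. So (3) holds simultaneously for polynomially many functions chosen from earlier batches.

Let $\mathrm{Net}(\mathbf Y)$ be a $1$-net, of size $n^{O(R)}$, of the ball of radius $L\sqrt n$ in the row space of a best rank-$R$ approximation of $\mathbf Y$. If $\operatorname{rank}\mathbf M\le R$, that approximation is within $2\|\mathbf Y-\mathbf M\|$ of $\mathbf M$. Therefore, for every $\mathbf x$ and every $\mathbf u$ with $\|\mathbf u\|\le L\sqrt n$,
$$\operatorname{dist}(\mathbf u,\mathrm{Net}(\mathbf Y))\le\|\mathbf u-\mathbf M^T\mathbf x\|+2\|\mathbf Y-\mathbf M\|\,\|\mathbf x\|+1.\tag{4}$$

*Proof of Lemma 1.* Take $\psi_t=z_t^2-\sigma^2$. Since the vectors $\mathbf c_r/\sqrt n$ are nearly orthonormal, $\mathbb E\mathbf Y$ is entrywise within $L^C/\sqrt n$ of $\mathbf M=\sum_s\mathbf a_s^2(\mathbf b_s^2)^T$.

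The vector $\mathbf x=(\mathbf a_r^2-\mathbf 1)/(2n)$ satisfies $\mathbf x^T\mathbf a_s^2=1_{\{r=s\}}+O(L/\sqrt n)$. By (3) and (4), some $\mathbf u\in\mathrm{Net}(\mathbf Y)$ has $\|\mathbf u-\mathbf b_r^2\|\lesssim\delta\sqrt n$. This remains true after clipping its entries to $[0,L^2]$.

For each clipped $\mathbf u$, compute $\mathbf y$ on a second batch with $\psi_t=(z_t^2-\sigma^2)(u_{j_t}-1)/2$. For the vector just found, $(\mathbf u-\mathbf 1)^T\mathbf b_s^2/(2n)$ is within $L^C\delta$ of $1_{\{r=s\}}$. Hence $\|\mathbb E\mathbf y-\mathbf a_r^2\|_\infty\lesssim\delta$, and (3) finishes the proof. ∎

*Proof of Lemma 3.* For each listed $\mathbf w$, form $\mathbf Y$ in the second and third modes with $\psi_t=w_{i_t}z_t$. Its mean is $\sum_s\lambda_s\mathbf b_s\mathbf c_s^T$, where $\lambda_s=\mathbf w^T\mathbf a_s/n$.

If $|\lambda_r|\ge\gamma$, apply (4) with $\mathbf x=\mathbf b_r/(n\lambda_r)$, and argue symmetrically for $\mathbf Y^T$. The two nets contain vectors $\hat{\mathbf b},\hat{\mathbf c}$ within $L^C\delta\sqrt n/\gamma$ of $\mathbf b_r,\mathbf c_r$. Clip all candidates to $[-L,L]^n$.

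For each candidate pair, compute $\mathbf y$ on the next batch with $\psi_t=z_t\hat b_{j_t}\hat c_{k_t}$, and clip it likewise. For the pair just found, $\|\mathbf y-\mathbf a_r\|_\infty\lesssim\delta/\gamma$. Thus one of the polynomially many sums of $R$ candidates $\mathbf y\circ\hat{\mathbf b}\circ\hat{\mathbf c}$ has $\mathrm{MSE}\lesssim\delta^2/\gamma^2$.

Return the sum with least squared error on the final batch. By Hoeffding's inequality and a union bound, selection adds at most $L^Cm^{-1/2}\lesssim\delta^2$ to the MSE. ∎

### II. A bound on graph sums

Both sides of the threshold rest on the next lemma. Assume (A1) and (A2), and let $\max\{\|\mathbf K\|,1/4\}\le\rho\le L^2$. The entries of $\mathbf K$ are at most $L^2/n$, and its rows have norm at most $L^2/\sqrt n$. Hence
$$0\le(\mathbf K^j)_{xy}\le16L^4\rho^j/n,\qquad j\ge1.\tag{5}$$

For a multigraph $G$, define
$$\operatorname{val}(G):=\sum_{\phi:V(G)\to\{1,\dots,n\}}\ \prod_{xy\in E(G)}J_{\phi(x)\phi(y)} .$$
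Since $\mathbf J$ has zero diagonal, graphs with loops have value zero and are discarded.

Consider a vertex at which all edge multiplicities are even. It is a *leaf* if its degree is two, and a *link* if its degree is four. Every other vertex of $G$ is a *defect*. Write:

- $v$ for the number of links;
- $\ell$ for the number of vertices of degree two;
- $b$ for the total degree of the defects;
- $s$ for the total degree of the non-links, so that $s\le b+2\ell$.

**Lemma 4.** *If $G$ is connected and all its degrees are positive and even, then*
$$|\operatorname{val}(G)|\le L^{C(s+1)}\rho^v\min\{n,\ n^{\ell/2-b/512}\}.$$
*If deleting some link leaves $G$ connected, then also $|\operatorname{val}(G)|\le L^{C(s+1)}\rho^v$.*

*Proof.* If every vertex is a link, then $\operatorname{val}(G)=\operatorname{Tr}\mathbf K^v$ and (5) suffices. Otherwise the links form $h\le s/4$ chains of double edges, ending at non-links. Sum over the labels of all but one link in each chain. The retained link is joined to the ends of its chain by two powers of $\mathbf K$. By (5), after extracting a total factor $L^{Cs}\rho^v$, each such power has entries at most $1/n$. Continue to count it as a double edge.

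*The bounds $n$ and $1$.* The following theorem is proved in [19]. If a connected graph has no bridge, and each edge or loop carries an $n\times n$ matrix, then its sum over labels has magnitude at most $n$ times the product of the spectral norms.

Fix the labels of the retained links, in $n^h$ ways. Each link leaves two vertex weights bounded by $1/n$, which may be regarded as loops. The remaining graph has even degrees and hence no bridge. If it has $g$ components, the total is at most $L^{Cs}n^{g-h}$. Connectivity gives $g\le h+1$. If some link is nonseparating, then $g\le h$.

*The bound involving $b$.* Let $b_1$ be the total degree of the vertices of degree at least six. Bounding every matrix entry by its maximum gives
$$L^{Cs}n^{\sum_x(1-\deg x/4)}\le L^{Cs}n^{\ell/2-b_1/12}.$$

Let $b_2$ count the other defects, so that $b\le b_1+4b_2$. Each of them meets a simple edge, that is, an edge of multiplicity one. At least $(b_2-b_1)/2$ simple edges therefore have both ends of degree at most four. Choose an induced matching greedily among them in the reduced graph. Each choice excludes at most 32 candidates, so the matching has at least $(b_2-b_1)/64$ edges.

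With all other labels fixed, the sum factors over the matching into terms
$$\Big|\sum_{i,j}J_{ij}f_if'_j\Big|\le Ln\|\mathbf f\|_\infty\|\mathbf f'\|_\infty .$$
The entrywise bound had $Ln^{3/2}$ in place of $Ln$. The total gain in the exponent of $n$ is thus at least $b_1/12+(b_2-b_1)/128\ge b/512$. ∎

### III. Proof of Lemma 2

Take $\rho=\|\mathbf K\|$, so that $\liminf2\rho>1$. Put $\mathbf N_j:=(\mathbf{JH})^j\mathbf J$, which is symmetric, and $\lambda:=(2\rho)^d\ge n$. It will be shown that, for some $\Gamma=L^C$, w.h.p.
$$\|\mathbf N_j\|\le\Gamma(2\rho)^j\ \ (j\le d),\qquad\|\mathbf N_d\|_F\le\Gamma\lambda,\qquad\mathbf a^T\mathbf N_d\mathbf a\ge n\lambda/\Gamma.\tag{6}$$

**a) Expansion.** Each of $\operatorname{Tr}\mathbf N_j^q$, $\mathbf a^T\mathbf N_d\mathbf a$ and $(\mathbf a^T\mathbf N_d\mathbf a)^2$ is a sum over labelings of a cycle or of paths. Call their nodes *positions* and their edges *walk edges*. Every walk edge carries $\mathbf J$.

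An *ordinary* position carries $a_i^2-1$ and has two legs. A *special* position is either a junction in the trace, with no leg, or a path end, which carries $a_i$ and has one leg. Let $u$ and $q$ count the ordinary and special positions. Each path or cycle contains a special position, and $u+q\le L^4$ in every use below.

By Wick's formula [20, Ch. 3], the expectation is a sum over perfect matchings of the legs with no pair inside a position. Each pair contributes an entry of $\mathbf R=\mathbf I+\mathbf J$. A *diagram* is such a matching with each pair marked $I$ or $J$. Identify the positions joined by $I$-pairs, and add an edge for each $J$-pair. The diagram contributes the value of the resulting graph.

All degrees in this graph are even. A vertex of degree two must contain a special position, so $\ell\le q$ and $s\le b+2q$.

**b) Structure of a connected diagram.** Call two ordinary positions *twins* if they are joined by two $I$-pairs. An ordinary position is

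- a *signal* if it is $J$-paired with both of its neighbors;
- an *echo* if it has a twin, and each of its neighbors is twinned with a neighbor of that twin;
- *irregular* otherwise.

The claim is that there are $O(b+q)$ irregular positions.

Call a link *plain* if it contains no special position. A plain link is either a single position with two $J$-pairs, or a pair of twins. The remaining vertices have total degree at most $s+4q$. They therefore contain $O(b+q)$ positions, and they cut the plain links into $O(b+q)$ strings. It suffices to show that a string of two or more links has $O(1)$ irregular positions.

For each double edge along the string, count the walk edges in it. The two counts at a single position sum to two, and the two counts at a twin pair both equal two. So either all counts are one, or all are even. In the first case, every link except the two end links is a signal.

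In the second case, call a link *turning* if one of its positions has both walk edges in the same double edge. Single positions are turning, and if one twin turns then so does the other. Suppose that two consecutive turning links were separated only by double edges of count two. Those walk edges would form a cycle of ordinary positions, which is impossible. Consecutive turning links are therefore joined by a double edge of count zero.

A link meets at most one such edge, so the string has at most two turning links. A nonturning twin pair lying between two other nonturning twin pairs consists of echoes. The claim follows.

**c) Counting.** Record the irregular positions, and the marked partners of all irregular and special positions. The other positions form $O(b+q)$ runs. A signal cannot neighbor an echo, so each run has one type. Along an echo run the twin map is injective and moves one step at a time, so its first two values determine it. There are thus at most $L^{C(b+q)}$ marked partner structures with a given $b$.

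Suppose that a structure has $u_1$ signals and $u_2$ echoes. Its diagrams differ only by exchanging the two legs at ordinary positions, and exchanging them at both twins has no effect. Hence it has at most $2^{u-u_2/2}$ diagrams. Both $u-u_2/2$ and $v$ equal $u_1+u_2/2+O(b+q)$. Since $2\rho\ge1$,
$$\sum_{\text{connected diagrams with given }b}\rho^v\le L^{C(b+q)}(2\rho)^u .\tag{7}$$
For diagrams with no signal, $(2\rho)^u$ may be replaced by $(2\rho)^{u/2}$.

Combine (7) with Lemma 4. For $b\le512q$, use the factor $n$. For larger $b$, use $n^{q/2-b/512}\le n^{-b/1024}$. Since $L=n^{o(1)}$, these larger values contribute at most $(2\rho)^u$ in total. It follows that
$$\sum_{\text{connected diagrams}}|\operatorname{val}|\le nL^{Cq}(2\rho)^u.\tag{8}$$

**d) Proof of (6).** All diagrams of $\operatorname{Tr}\mathbf N_j^q$ are connected. Apply (8) with $q=2\lceil\log n\rceil$ and $u=jq$. Markov's inequality and a union bound over $j$ give the first inequality.

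For $\operatorname{Tr}\mathbf N_d^2$, a signal is a nonseparating link, because the rest of the cycle connects all other positions. By the last part of Lemma 4, diagrams with a signal and $b\le1024$ contribute at most $L^C\lambda^2$. Those with no signal and $b\le1024$ contribute at most $nL^C\lambda$. Larger $b$ contribute at most $\lambda^2$. Since $\lambda\ge n$, Markov's inequality gives the second inequality.

The variance of $\mathbf a^T\mathbf N_d\mathbf a$ is the sum over connected diagrams on two paths, so it is at most $nL^C\lambda^2$ by (8). In the mean, diagrams with $b\ge1$ contribute at most $n^{1-1/512}L^C\lambda$ in absolute value. A graph with $b=0$ is a cycle or a path of double edges, and the cycles contribute at most $L^C\lambda$.

In a path of double edges, the two leaves contain the two ends of the walk. The walk crosses each double edge an odd number of times, and hence once. All ordinary positions are then signals, and these diagrams contribute exactly $2^d\mathbf 1^T\mathbf K^{d+1}\mathbf 1$.

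Let $\boldsymbol\varphi\ge\mathbf 0$ be a unit Perron vector of $\mathbf K$. Since $\rho\|\boldsymbol\varphi\|_\infty\le L^2/\sqrt n$,
$$2^d\,\mathbf 1^T\mathbf K^{d+1}\mathbf 1\ge\frac{2^d\rho^{d+1}}{\|\boldsymbol\varphi\|_\infty^2}\ge\frac{n\lambda}{8L^4}.$$
Chebyshev's inequality gives the third inequality in (6).

**e) Perturbation.** W.h.p. $\|\mathbf H\|\le L^2$ and $\|\mathbf a\|^2\le2n$. Enlarge $\Gamma$ so that $\|(\mathbf{JH})^j\|\le\Gamma(2\rho)^j$ for $j\le d$. With $\Delta:=\|\hat{\mathbf J}\hat{\mathbf H}-\mathbf{JH}\|\le3L^{2-C_1}$, expanding the product gives
$$\|(\hat{\mathbf J}\hat{\mathbf H})^d-(\mathbf{JH})^d\|\le\Gamma\lambda\big((1+\Gamma\Delta)^d-1\big).$$
For large $C_1$, the matrix $\hat{\mathbf N}:=(\hat{\mathbf J}\hat{\mathbf H})^d\hat{\mathbf J}$ is therefore within $\lambda/(16\Gamma)$ of $\mathbf N_d$. In particular, $\mathbf a^T\hat{\mathbf N}\mathbf a\ge7n\lambda/(8\Gamma)$.

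Eigenvalues at most $\lambda/(4\Gamma)$ account for at most $n\lambda/(2\Gamma)$ of this quantity. By Weyl's inequality and (6), there are at most $64\Gamma^4$ other eigenvalues, each at most $2\Gamma\lambda$. One of their eigenvectors thus satisfies $(\mathbf v^T\mathbf a)^2\ge n/(400\Gamma^6)$. ∎

### IV. Proof of Proposition 2

**a) Orthogonal expansion.** Subtract $\mathbb E_{\mathbb Q}f$ from $f$ and average over the noise. This preserves the difference of the means and does not increase the $L^2(\mathbb Q)$ norm. The result is a function of the signs $\xi_{tr}$ and of the factor magnitudes.

Let $h_\alpha$ denote the orthonormal Hermite polynomials. In one variable, the even ones form an orthonormal basis for the half-normal law, and so do the odd ones. For a set $S$ of observations, let $\partial_AS:=\sum_{t\in S}\mathbf e_{i_t}$, and define $\partial_BS,\partial_CS$ likewise. An orthonormal basis under $\mathbb Q$ consists of the products over $r$ of
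$$\Big(\prod_{t\in S_r}\xi_{tr}\Big)h_{\alpha_r}(|\mathbf a_r|)\,h_{\beta_r}(|\mathbf b_r|)\,h_{\gamma_r}(|\mathbf c_r|),$$
where $\alpha_r,\beta_r,\gamma_r$ are congruent modulo two to $\partial_AS_r,\partial_BS_r,\partial_CS_r$. Under $\mathbb P$, the displayed function equals $h_{\alpha_r}(\mathbf a_r)h_{\beta_r}(\mathbf b_r)h_{\gamma_r}(\mathbf c_r)$.

The expansion of $f$ involves only sets $S_r$ and supports of size at most $D$. It can be integrated termwise under $\mathbb P$, because the $D\times D$ principal submatrices of the covariances have spectrum in $(0,2)$, so the relevant marginal densities lie in $L^2(\mathbb Q)$.

Put $\mu_\alpha:=\mathbb E_{\mathbb P}h_\alpha(\mathbf a_1)$ and
$$w_A(S):=\sum_{\alpha\equiv\partial_AS,\ |\operatorname{supp}\alpha|\le D}\mu_\alpha^2 ,$$
with $w_B,w_C$ defined likewise. Cauchy–Schwarz gives
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\Xi^R\operatorname{Var}_{\mathbb Q}f,\qquad\Xi:=\sum_{|S|\le D}w_A(S)w_B(S)w_C(S).$$
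It suffices to prove, in each mode and averaging over the locations, that
$$\mathbb E\,w_A(S)\le B_0\,k!\,n^{-k/2},\qquad k=|S|\le D,\tag{9}$$
with $B_0$ independent of $n$. Indeed, the empty set then contributes a deterministic amount at most $B_0^3$ to $\Xi$. The locations in the three modes are independent, so the other sets contribute in expectation at most
$$B_0^3\sum_{k\ge1}(mD^2n^{-3/2})^k=o(1).$$
Markov's inequality then gives $\Xi\le B_0^3+1$ w.h.p.

**b) A generating polynomial.** The identity $\sum_\alpha\mu_\alpha\mathbf x^\alpha/\sqrt{\alpha!}=\exp(\mathbf x^T\mathbf J\mathbf x/2)$ yields
$$F_p(\mathbf g):=\sum_{|\alpha|=2p}\mu_\alpha^2\mathbf g^\alpha=\frac1{(2p)!}\sum_{i_1,\dots,i_{2p}}g_{i_1}\cdots g_{i_{2p}}\Big(\sum_\pi\prod_{xy\in\pi}J_{i_xi_y}\Big)^2,\tag{10}$$
where $\pi$ ranges over the perfect matchings of $2p$ points. Coefficients $\mu_\alpha$ with odd $|\alpha|$ vanish.

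Fix a set $U$ of $D$ indices, and let $\mathbf J_U$ be the corresponding principal submatrix. By the triangle inequality in (10), the sum of $\mu_\alpha^2$ over $|\alpha|=2p$ with support in $U$ is at most
$$\frac{((2p-1)!!)^2}{(2p)!}\|\mathbf J_U\|_F^{2p}\le(DL/\sqrt n)^{2p}\le n^{-p/2}.$$
There are at most $n^D$ sets $U$, so the terms with $p>10D$ contribute at most $n^{-4D}\le n^{-k/2}$ to $w_A(S)$.

Set $F:=\sum_{p\le10D}F_p$. Let $\mathbf g$ be standard Gaussian, and put $\bar g:=n^{-1}\sum_ig_i$. A monomial in $\mathbf g$ has mean at least one when all its exponents are even, and mean zero otherwise. The remaining part of $\mathbb E\,w_A(S)$ is therefore at most
$$\mathbb E[F(\mathbf g)\bar g^k]\le\frac{k!}{n^{k/2}}\,\mathbb E\big[F(\mathbf g)e^{\sqrt n\,\bar g}\big]=\frac{k!\sqrt e}{n^{k/2}}\,\mathbb EF(\mathbf g+\mathbf 1/\sqrt n).$$
It remains to bound the last expectation by a constant.

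**c) Connected graphs.** Expand that expectation using (10) and Wick's formula. A term consists of a red perfect matching, a blue perfect matching, and a partial matching of the $2p$ points, whose pairs are contracted. In the resulting graph, each vertex has either one or two edges of each color. The term equals $n^{-\ell/2}\operatorname{val}(G)/(2p)!$.

A colored graph with $v_4$ vertices of degree four arises from at most $(2p)!\,2^{v_4}$ terms. To recover a term, one splits each such vertex into two points, in one of two ways, and labels all the points. The exponential formula for labeled structures now gives
$$\mathbb EF(\mathbf g+\mathbf 1/\sqrt n)\le\exp\Big(\sum_G2^{v_4}n^{-\ell/2}|\operatorname{val}(G)|\Big),\tag{11}$$
where $G$ ranges over isomorphism classes of connected colored graphs of this kind with at most $20D$ edges.

Choose a constant $\rho\in[1/4,1/2)$ with $\|\mathbf K\|\le\rho$. Along a chain of links, the colors of one double edge determine those of the next.

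If $b=0$, then $G$ is a path or a cycle of $j$ double edges. A path has one coloring and contributes at most $2^jn^{-1}\mathbf 1^T\mathbf K^j\mathbf 1\le(2\rho)^j$. A cycle has $j\ge2$ and at most two colorings, which contribute at most
$$2^{j+1}\operatorname{Tr}\mathbf K^j\le8\|\mathbf K\|_F^2(2\rho)^{j-2}.$$
Both series are bounded, because $2\rho<1$ and $\|\mathbf K\|_F^2=\sum_{i\ne j}R_{ij}^4=O(1)$.

If $b\ge1$, every leaf is joined to a defect by a double edge or a chain, so $s\le2b$. The graph is specified by its non-links, their colored connections, and the chain lengths. This leaves at most $(40D)^{Cb}$ possibilities. By Lemma 4 and $2^{v_4}\rho^v\le2^s$, these graphs contribute at most
$$\sum_{b\ge1}(40DL)^{Cb}n^{-b/512}=o(1),$$
provided $c$ is small enough. Hence (11) is bounded, which proves (9). ∎

### V. Proof of Corollary 1

Run the estimator on $m$ observations and clip its entries to $[-RL^3,RL^3]$. W.h.p. this does not increase the error. Average $z_t\underline{\hat{\mathbf X}}(i_t,j_t,k_t)$ over the other $m$ observations, conditioning on the factors and on the first half.

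Under $\mathbb Q$, the conditional mean is zero. Under $\mathbb P$, it is w.h.p.
$$n^{-3}\langle\underline{\hat{\mathbf X}},\underline{\mathbf X}\rangle\ge\frac{\gamma}{2}\,n^{-3}\|\underline{\mathbf X}\|_F^2\ge\gamma/3 .$$
The conditional variance is w.h.p. at most $L^C/m=o(1)$ under both laws, so thresholding at $\gamma/6$ gives the test. The last assertion follows from Proposition 2. ∎

### VI. Proof of Proposition 3

Define $\theta$ by $\theta^3=27R+2\nu\sqrt{\log n}$. Then $\theta\ge3$ and $\theta^2=o(\log n)$. W.h.p. every noise value has magnitude at most $2\nu\sqrt{\log n}$.

For $m\ge nL^C$, Lemma 1 lists estimates of all $3R$ squared factors with entrywise error at most one. Enumerate all $3R$-tuples from the lists, and carry out the following for each tuple and each $r$. It suffices to analyze a correct tuple, whose first-mode vectors are denoted by $\mathbf y_1,\dots,\mathbf y_R$. Set
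$$U_A:=\{i:\ \theta^2+1\le y_{ir}\le\theta^2+4,\ \ y_{is}\le3\text{ for }s\ne r\},$$
and define $U_B,U_C$ likewise. For $i\in U_A$, one has $\theta\le|a_{ir}|\le2\theta$ and $|a_{is}|\le2$ for $s\ne r$. Every observation in the box $U_A\times U_B\times U_C$ therefore has the sign of $a_{ir}b_{jr}c_{kr}$.

The set $U_A$ contains each $i$ with $a_{ir}^2\in[\theta^2+2,\theta^2+3]$ and $a_{is}^2\le2$ for $s\ne r$. This event has probability $p=n^{-o(1)}$. By (2), all three sets w.h.p. have size at least $pn/2$.

Use the observations of the third batch that fall in the box. By elimination modulo two, find signs satisfying $w_{i_t}w'_{j_t}w''_{k_t}=\operatorname{sign}z_t$ on all of them, discarding inconsistent systems. For a correct tuple, the true signs are a solution.

There are at most $2^{3n}$ assignments. An assignment whose products are wrong on more than a quarter of the box survives a batch of size $m'$ with probability at most $\exp(-m'p^3/32)$. For $m'\ge100n/p^3$, w.h.p. none survives.

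The average agreement on the box, scored as $\pm1$, is the product of the average agreements in the three modes. So, up to a global sign, $w_i=\operatorname{sign}a_{ir}$ on at least three quarters of $U_A$. Extending $\mathbf w$ by zeros gives
$$|\mathbf w^T\mathbf a_r|\ge\Big(\frac34\,\theta-\frac14\cdot2\theta\Big)|U_A|\ge\frac{pn}{8}.$$
Lemma 3 with $\gamma=p/8$ completes the proof, with $L'=L^Cp^{-3}$. ∎
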